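# Limits of structure-aware reinforcement learning for load-threshold policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structure-aware Reinforcement Learning (RL) aims to speed up learning by using qualitative facts about a control problem. For overload protection at an edge server, Jitani et al. use two such facts: the value increases with the CPU load, and the optimal policy has one load threshold per queue length. We ask how many samples this kind of knowledge can save. Consider all two-action systems with $X$ queue states, $L$ load levels and effective horizon $H$. Costs lie in $[0,1]$, costs and transitions are monotone in the load, and the queue dynamics are arbitrary but independent of the load. For $\varepsilon\le1$, we give an algorithm that finds an $\varepsilon$-optimal policy from
$$\widetilde O\big(X\min\{L,\,H^2/\varepsilon\}\,H^3/\varepsilon^2\big)$$
simulator calls. Our main result is a lower bound that matches this up to logarithms, even when a threshold policy is promised to be optimal. The match requires $L\ge4$, $X\ge\sqrt H$, and that $X$ and $H$ exceed a polylogarithmic function of $XH/\varepsilon$. In this range, threshold optimality saves at most logarithmic factors in the worst case. The same is true of monotonicity until $L$ exceeds $H^2/\varepsilon$. Beyond that point the optimal rate is $XH^5/\varepsilon^3$, up to logarithms.

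## I. Introduction

An edge server has limited capacity, so it must decide which requests to accept and which to offload. The traffic statistics are seldom known, which makes RL attractive. The form of a good policy is often known in advance, however, and it is natural to hope that this knowledge shortens training.

Jitani et al. [1] pursue this idea for a Markov Decision Process (MDP) whose state consists of the queue length and the CPU load. Their Proposition 1 states that the value increases with the load. Their Proposition 2 states that offloading, once optimal, remains optimal at higher loads. They then adapt the SALMUT algorithm of Roy et al. [2] to learn one threshold per queue length. The guarantees in [1], [2], and in the work of Jiang and Powell [3] on monotone value functions, are asymptotic.

Finite-sample theory is well developed for MDPs without structure. With $XL$ states, two actions and a simulator, the optimal number of samples is $\widetilde\Theta(XLH^3/\varepsilon^2)$ [4], [5]. Zurek and Chen [6] recently determined the logarithmic factor for nonadaptive sampling. For threshold-structured systems, placing these hard instances in the queue coordinate gives a lower bound of order only $XH^3/\varepsilon^2$. Since a threshold vector has $O(X\log L)$ bits, one might expect this smaller rate to be nearly attainable.

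Two other lines of work bear on the question. Approximation schemes for monotone dynamic programs depend polylogarithmically on the number of states [7], including when the disturbances are known only through samples [8]. They use a known transition function. There are also lower bounds for learning within a small policy class [9], [10], but these allow arbitrary dynamics. To our knowledge, the sample complexity under monotonicity and threshold optimality together has not been determined.

This paper makes the following contributions. Throughout, costs lie in $[0,1]$ and $\varepsilon\le1$.

- We construct monotone systems with an optimal threshold policy on which every learner needs $\widetilde\Omega\big(X\min\{L,H^2/\varepsilon,HX^2/\varepsilon\}H^3/\varepsilon^2\big)$ samples, under the size conditions (1) below.
- Under similar conditions, we show that $\widetilde\Omega\big(\min\{L,H/\varepsilon\}H^3/\varepsilon^2\big)$ samples are needed even if the queue only advances by one at each step.
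- We give an algorithm that uses monotonicity alone and matches the first bound, up to logarithms, when $X\ge\sqrt H$.

The lower bounds concern learners that know the structural properties but have no parametric model of the transitions. SALMUT is such a learner.

Sec. II defines the problem. Sec. III presents the lower bounds, and Sec. IV presents the algorithm. Sec. V discusses limitations. The longer proofs are in the appendices.

## II. Model and Problem Formulation

### A. System model

*1) Server:* A state is a pair $s=(x,\ell)$, with queue state $x\in\{1,\dots,X\}$ and load $\ell\in\{0,\dots,L-1\}$, where $L\ge2$. The states with a given $x$ form a *row*. Action $0$ accepts and action $1$ offloads. A function of the state is called *increasing* if it is weakly increasing in $\ell$ within each row.

*2) Cost:* The per-step cost is $c(s,a)\in[0,1]$. The discount factor is $\beta\in[1/2,1)$, and $H=1/(1-\beta)$. We write $V^\pi$ for the expected discounted cost of policy $\pi$ and $V^*$ for its minimum. With $s'$ denoting the next state, let
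$$T_aV(s)=c(s,a)+\beta\,\mathbb E[V(s')\mid s,a],\qquad \sigma_V(s,a)^2=\operatorname{Var}[V(s')\mid s,a].$$

*3) Structural properties:*

- **(M1)** For each $a$, the cost $c(\cdot,a)$ is increasing.
- **(M2)** For each $(x,a)$, the law of the next row does not depend on $\ell$. Given the next row, the next load is stochastically increasing in $\ell$.
- **(T)** If offloading is optimal at $(x,\ell)$, it is optimal at $(x,\ell')$ for every $\ell'>\ell$.

Let $\mathcal M$ be the class of MDPs satisfying (M1) and (M2), and let $\mathcal T\subset\mathcal M$ be the subclass that also satisfies (T). In $\mathcal M$, each $T_a$ preserves increasing functions. Value iteration [11] therefore shows that $V^*$ is increasing. Thus every member of $\mathcal T$ satisfies the conclusions of both propositions of [1]. The queueing model of [1], under its assumption of increasing costs, belongs to $\mathcal M$ after the costs are rescaled.

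**Remark 1.** The recursion displayed in [1, Theorem 1] has no term for an offloaded arrival that leaves the state unchanged, and the proof of [1, Proposition 2] uses that recursion. We do not rely on this proof. We treat (T) as a promise made to the learner.

### B. Solution framework

The learner knows $X,L,\beta$, an accuracy $\varepsilon\in(0,1]$ and the initial state $s_0$. A *query* at $(s,a)$ returns $c(s,a)$ and an independent sample of the next state. After adaptively chosen queries, the learner outputs a stationary, possibly randomized, policy $\pi$. Its *loss* is $V^\pi(s_0)-V^*(s_0)$.

For a class $\mathcal C$, let $N(\mathcal C)$ be the smallest query budget with which some learner has loss at most $\varepsilon$, with probability at least $2/3$, on every member of $\mathcal C$. An online trajectory can be simulated with one query per step, so lower bounds on $N(\mathcal C)$ also apply to online algorithms. A tilde hides powers of $\log(XLH/\varepsilon)$.

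## III. Lower bounds for threshold-structured systems

Let $\Lambda=\log_2(XH/\varepsilon)$. For the main construction we assume
$$L\ge4,\qquad H\ge C\Lambda,\qquad X\ge C\Lambda^2, \tag{1}$$
where $C$ is an absolute constant. The value $C=10^6$ suffices, and we have not tried to reduce it.

### A. The hard instances

A standard way to make learning hard is to hide a slightly better state at a leaf of a tree [12]. Here monotonicity forces higher leaves to be worse than lower ones. We cancel this known difference exactly along the paths to the leaves, so that only the hidden improvement distinguishes the paths.

To obtain the sharp power of $H$, we let the load perform a random walk on up to $\sqrt H$ blocks and hide one improvement in each block. A routing network lets all blocks share the same rows without violating (T).

*1) Parameters:* Let $\langle t\rangle$ be the largest power of two not exceeding $t$. Set
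$$K=2^r=\Big\langle\frac{X}{4\Lambda}\Big\rangle,\qquad w=\langle4\Lambda\rangle,\qquad k=\Big\langle\min\Big\{\frac K{2w},\sqrt{\frac H\Lambda},\frac L2\Big\}\Big\rangle,$$
$$q=\frac{k^2}{5H},\qquad \delta=\frac{2000\,\varepsilon\Lambda}{kH},\qquad n=2^d=\Big\langle\min\Big\{\frac L{2k},\frac1{8\delta}\Big\}\Big\rangle,\qquad \gamma=\beta(1-q).$$
Condition (1) gives $k\ge2$, $n\ge1$, $K\ge48$, and
$$\max\{\log_2k,\ r,\ d+1\}\le\Lambda\le w/2,\qquad q\le\frac1{5\Lambda},\qquad \delta(n+1)\le\frac14. \tag{2}$$

*2) Loads and costs:* Write the load $2nb+j$ as $(b,j)$, with *block* $b\in\{0,\dots,k-1\}$ and *offset* $j\in\{0,\dots,2n-1\}$. Any higher load has the same costs and transitions as the load $2kn-1$. Outside the sink row defined below, both actions cost
$$c(b)=\frac{1-\phi(b)}2,\qquad \phi(b)=\cos\frac{\pi(b+1/2)}{k}.$$
Let $b^+=\min\{b+1,k-1\}$ and $b^-=\max\{b-1,0\}$. One row is called the *root*. A *jump with bias $t$* moves to the root, with load $(b^+,0)$ with probability $1/2+t$ and load $(b^-,0)$ otherwise.

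*3) Sorting and routing rows:* There are $K$ *lanes*, indexed by $y\in\{0,\dots,K-1\}$. A dyadic interval is a set of the form $\{m2^i,\dots,(m+1)2^i-1\}$. Put $k_i=\min\{k,\max\{1,2^i/w\}\}$.

- There is a *sorting row* for each dyadic interval $I$ of at least two blocks. The root is the row in which $I$ contains all blocks. Actions $0$ and $1$ lead to the rows of the lower and upper halves of $I$, respectively. If the chosen half is a singleton, the next row is the level-$0$ routing row for that singleton.
- For each level $i=0,\dots,r-1$, there is a *routing row* for each pair $(I,J)$ of dyadic intervals of $k_i$ blocks and $K/2^i$ lanes. Actions $0$ and $1$ select the lower and upper halves of $J$. If the selected half $J'$ is a singleton $\{y\}$, the next row is the lane row $(y,d)$. Otherwise it is the level-$(i+1)$ row $(I',J')$ with $I'\supseteq I$.

In these rows, the load $(b,j)$ is *live* if $b\in I$ and $j<n$. The next load is $(b,0)$ if the current load is live, and $(b,n)$ otherwise.

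*4) Marks:* Each block $b$ has a hidden lane $y_b$ and a hidden offset $j_b<n$. Its *mark* is the state with lane row $(y_b,0)$ and load $(b,j_b)$. The marks are *admissible* if, for every routing row $(I,J)$, the rectangle $I\times J$ contains at most one of the points $(b,y_b)$. Since $k_{r-1}=k$, each lane then contains at most one mark.

*5) Lane rows:* Lane $y$ has rows $(y,i)$ for $i=d,\dots,0$. Let $[j]_i=2^i\lfloor j/2^i\rfloor$.

- Suppose $i\ge1$. With probability $1-q$, the state moves to row $(y,i-1)$ and load $\big(b,[j]_i+2^{i-1}\mathbf 1\{a=0\}\big)$. With probability $q$, it jumps with bias $\delta\gamma^i2^{i-1}\mathbf 1\{a=1\}$.
- In the *terminal row* $i=0$, the two actions coincide. With probability $1-q$, the state moves to the root with load $(b,0)$. With probability $q$, it jumps with bias $\delta\big(j+2-n-\mathbf 1\{\text{the state is a mark}\}\big)$.

*6) Remaining rows:* The state $s_0$ lies in a *start row*. There, both actions lead to the root with load $(b,0)$, where $b$ is uniform. There is also an absorbing *sink row* of cost $1$, which is used only to break ties. Unused rows are copies of the start row.

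### B. Structure of the optimal policy

**Proposition 1.** *For every admissible set of marks, the MDP above belongs to $\mathcal M$ and has an optimal threshold policy. It is a limit of MDPs in $\mathcal T$ with the same states and costs.*

*Proof.* See Appendix A. ∎

The optimal policy is very simple. Its thresholds in the sorting rows do not depend on the marks, and it is constant in every other row. Its unknown part therefore consists of at most $X$ bits.

For a policy $\pi$, start at the root with load $(b,0)$ and follow $\pi$ to a terminal row, suppressing all jumps. Let $h_\pi(b)$ be the probability that this path ends at a mark. Let $\bar h_\pi$ be the average of $h_\pi(b)$ over the blocks.

**Proposition 2.** *For admissible marks, every stationary policy with $\bar h_\pi\le1/4$ has loss at least $2\varepsilon$.*

*Proof.* See Appendix B. ∎

### C. The number of samples

**Proposition 3.** *Admissible sets of marks exist. If one is drawn uniformly and a learner makes at most*
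$$N_*=\frac{kKn}{288^2\,q\delta^2}$$
*queries, then its output satisfies $\mathbb E\,\bar h_\pi\le1/8$.*

*Proof.* See Appendix C. ∎

**Theorem 1.** *There is an absolute constant $c_0>0$ such that, for $\varepsilon\in(0,1]$ and under (1),*
$$N(\mathcal T)\ \ge\ \frac{c_0}{\Lambda^8}\cdot\frac{XH^3}{\varepsilon^2}\cdot\min\Big\{L,\ \frac{H^2}{\varepsilon},\ \frac{HX^2}{\varepsilon}\Big\}.$$
*This holds even if the learner knows the costs.*

*Proof.* Fix a learner with budget at most $N_*$ and draw the marks uniformly. By Proposition 3 and Markov's inequality, $\bar h_\pi\le1/4$ with probability at least $1/2$. On this event the loss is at least $2\varepsilon$, by Proposition 2.

Now approximate each of these finitely many MDPs by members of $\mathcal T$, using Proposition 1. The budget is finite, so the law of the output converges in total variation. Discounted values converge uniformly over policies. Hence, on some member of $\mathcal T$, the loss exceeds $\varepsilon$ with probability greater than $1/3$. This shows that $N(\mathcal T)>N_*$.

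It remains to estimate $N_*$. We have $K\ge X/(8\Lambda)$ and $q\delta^2=8\cdot10^5\,\varepsilon^2\Lambda^2/H^3$. If $L/2$ attains the minimum in the definition of $k$, then $kn\ge L/4$. Otherwise,
$$k\ge\frac12\min\Big\{\frac X{64\Lambda^2},\sqrt{\frac H\Lambda}\Big\}\qquad\text{and}\qquad kn\ge\min\Big\{\frac L4,\frac{k^2H}{32000\,\varepsilon\Lambda}\Big\}.$$
Substituting these estimates gives the bound. ∎

The queue coordinate in these instances moves on a branching graph. The next result shows that the cubic dependence on $1/\varepsilon$ does not require this.

**Proposition 4.** *Let $\varepsilon\in(0,1]$ and $\Lambda_0=\log_2(H/\varepsilon)$. Suppose that $L\ge10$, $H\ge C\Lambda_0$ and $X\ge\Lambda_0+1$. Let $\mathcal T_0\subset\mathcal T$ consist of the MDPs in which the next queue state is always $\min\{x+1,X\}$. Then, for an absolute constant $c_1>0$,*
$$N(\mathcal T_0)\ge c_1\min\Big\{L,\frac H{\varepsilon\Lambda_0}\Big\}\frac{H^3}{\varepsilon^2}.$$

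*Proof.* See Appendix D. ∎

## IV. A matching structure-aware algorithm

### A. Bracketing an increasing function

Let $g$ be increasing. Suppose that a *probe* at $s$ returns an interval $[g^-(s),g^+(s)]$ containing $g(s)$. The procedure BRACKET, with tolerance $\eta$, treats each row as follows.

1. Probe the loads $0$ and $L-1$.
2. While two consecutive probed loads $z<z'$ satisfy $z'-z\ge2$ and $g^-(z')-g^+(z)>\eta$, probe $\lfloor(z+z')/2\rfloor$.
3. Return $\underline g(\ell)=\max_{z\le\ell}g^-(z)$ and $\overline g(\ell)=\min_{z\ge\ell}g^+(z)$, where $z$ ranges over the probed loads.

To reach the optimal power of $H$, the error at each state must be controlled by the variance at that state, even if it is never probed. Property (M2) provides this control.

**Proposition 5.** *Consider an MDP in $\mathcal M$, an increasing $V$ with values in $[0,H]$, and $g=T_aV$. Suppose that each probe at a state $s$ contains $g(s)$ and has width at most $\vartheta\sigma_V(s,a)+\omega$. Then BRACKET makes at most $X\min\{L,\,2+(H/\eta)\lceil\log_2L\rceil\}$ probes. Its outputs are increasing, and at every state*
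$$\underline g\le g\le\overline g,\qquad \overline g-\underline g\le4\vartheta\,\sigma_V(\cdot,a)+4\omega+2\eta+8H\vartheta^2.$$

*Proof.* See Appendix E. ∎

### B. The algorithm

Fix a failure probability $\zeta\in(0,1)$. Set
$$\theta=\frac{\varepsilon}{400H^{3/2}},\qquad B=2XL(\lceil2H\rceil+1)\lceil\log_2(H/\varepsilon)\rceil,\qquad \iota=\ln\frac{5B}{\zeta}.$$
The algorithm keeps a current estimate $V$ and a reference estimate $V_0$. It uses two kinds of probes, each with fresh samples.

- A *long probe* makes $N_1=1+\lceil8\iota/\theta^2\rceil$ queries at $(s,a)$. It computes the sample mean $\hat\mu$ and the unbiased sample variance $\hat\sigma^2$ of $V_0(s')$. It returns the interval with center $c(s,a)+\beta\hat\mu$ and radius $\theta\hat\sigma/2+H\theta^2/3$.
- A *short probe* makes $N_2=\lceil(400H)^2\iota/2\rceil$ queries and computes the sample mean $\hat\mu$ of $(V-V_0)(s')$. Using the stored bounds $\underline g_a,\overline g_a$ on $T_aV_0$, it returns $[\underline g_a(s)+\beta\hat\mu-\eta,\ \overline g_a(s)+\beta\hat\mu+\eta]$.

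> **Algorithm 1: Bracketed value iteration**
>
> Initialize $V\equiv H$, $\pi\equiv0$ and $u=H$. While $u>\varepsilon$, run the following epoch.
>
> 1. Set $V_0=V$ and $\eta=u/(400H)$.
> 2. For each $a$, run BRACKET with long probes to obtain $\underline g_a,\overline g_a$.
> 3. Repeat $\lceil2H\rceil$ times:
>    - For each $a$, run BRACKET with short probes, and call its upper output $Q(\cdot,a)$.
>    - Wherever $\min_aQ(s,a)<V(s)$, set $V(s)$ to this minimum and $\pi(s)$ to a minimizer.
> 4. Halve $u$.
>
> Return $\pi$.

**Theorem 2.** *For every MDP in $\mathcal M$ and every $\varepsilon\in(0,1]$, with probability at least $1-\zeta$, Algorithm 1 returns a policy with $V^\pi\le V^*+\varepsilon$ at all states, and makes*
$$O\Big(\frac{XH^3}{\varepsilon^2}\min\Big\{L,\frac{H^2}\varepsilon\Big\}\log^2\frac{XLH}{\varepsilon\zeta}\Big)$$
*queries.*

*Proof.* See Appendix F. ∎

Stopping the algorithm if it exceeds this number of queries gives a fixed budget. Since $N(\mathcal T)\le N(\mathcal M)$, Theorems 1 and 2 yield the following.

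**Corollary 1.** *For $\varepsilon\in(0,1]$ and under (1), $N(\mathcal M)/N(\mathcal T)=\widetilde O(\max\{1,H/X^2\})$. If also $X\ge\sqrt H$, then both $N(\mathcal M)$ and $N(\mathcal T)$ are*
$$\widetilde\Theta\Big(\min\Big\{\frac{XLH^3}{\varepsilon^2},\ \frac{XH^5}{\varepsilon^3}\Big\}\Big).$$

**Remark 2.** The epochs, the reference function and the decreasing updates come from the variance-reduced value iteration of Sidford et al. [5]. Representing a monotone function at points found by bisection is the idea behind the approximation sets of [7]. Proposition 5 allows these two methods to be combined without losing a power of $H$.

## V. Conclusion and Limitations

We determined the worst-case sample complexity, up to logarithms, of learning monotone systems with optimal load thresholds, under (1) and $X\ge\sqrt H$. In this range the threshold property gives no polynomial saving over monotonicity. When $L\le H^2/\varepsilon$, the two properties together give no polynomial saving over tabular learning. No change to the step sizes, temperature or critic of SALMUT can avoid these bounds on $\mathcal T$. They do not contradict the gains in computation, storage and interpretability reported in [1].

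The hard instances do not have the parametric arrival and service law of [1], and a learner that knows this law may do much better. The constants are also too large for the bounds to apply at the sizes simulated there. Algorithm 1 needs a simulator, and its output need not be a threshold policy.

For $X<\sqrt H$, our bounds leave a gap of up to $H/X^2$. Our lower bounds also do not cover the stronger promise that the difference between the two action values is monotone in the load.

## Appendix A: Proof of Proposition 1

**Size.** There are $k-1$ sorting rows. Routing level $i$ has $2^ik/k_i\le\max\{kw,2^i\}\le K$ rows. Including the lanes, the start row and the sink, the total is at most $k+1+(r+d+1)K\le3\Lambda K\le X$. Also $2kn\le L$. By (2), every bias lies in $[-1/4,1/4]$.

**Monotonicity.** The function $c(b)$ is strictly increasing, which gives (M1). The law of the next row never depends on the load.

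In sorting and routing rows, the load update is an increasing map. In a nonterminal lane row, the update without a jump is increasing. A jump from such a row applies one of the increasing maps $b\mapsto b^\pm$, with probabilities that do not depend on the load.

In a terminal row, the bias is weakly increasing within each block, because $j-\mathbf 1\{\text{mark}\}$ is. To compare a load in block $b$ with one in block $b+1$, only the event that the next block is at least $b+1$ needs checking. Its probability is at most $q$ from the first load and at least $1-q$ from the second. The start and sink rows are immediate. This proves (M2).

**Plans.** From a sorting, routing or lane state, the motion until the next return to the root is determined by the actions, except that a jump may end it early. A *plan* is a sequence of actions for this period. Its *endpoint* is the terminal state it reaches when jumps are suppressed.

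Fix a function $v$ on blocks, and put
$$Av(b)=\tfrac12\big(v(b^+)+v(b^-)\big),\qquad \nabla v(b)=v(b^+)-v(b^-).$$
The cost of a plan is its expected discounted cost until the return, plus the expected discounted value of $v$ at the return. Let $M$ be the indicator that its endpoint is a mark. We claim that a plan from row $(y,i)$ and load $(b,j)$ costs
$$F_i(b)+\beta q\delta\gamma^i\,\nabla v(b)\,\big([j]_i+2^i+1-n-M\big), \tag{3}$$
where $F_i=c+\beta qAv+\gamma F_{i-1}$ and $F_{-1}=v$.

For $i=0$, this follows from the terminal transition. For $i\ge1$, condition on the first step and use (3) for $i-1$. The coefficient of $\beta q\delta\gamma^i\nabla v(b)$ is
$$2^{i-1}\mathbf 1\{a=1\}+\big([j]_i+2^{i-1}\mathbf 1\{a=0\}+2^{i-1}+1-n-M\big).$$
This equals the bracket in (3) for either action, which proves the claim.

A plan that starts in a sorting or routing row enters a lane with offset $0$ or $n$. The time of entry does not depend on the plan. At $i=d$, the bracket in (3) is
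$$Z=\begin{cases}0,&\text{if the endpoint is a mark},\\ 1,&\text{if the entry offset is }0\text{ and the endpoint is not a mark},\\ n+1,&\text{if the entry offset is }n.\end{cases} \tag{4}$$

**An optimal policy.** Let $v(b)$ be the optimal value at the root with load $(b,0)$. Then $\nabla v\ge0$, and $V^*(s)$ is the least cost of a plan from $s$. By (3), a plan is optimal if it minimizes $Z$ or, when it starts inside a lane, if it maximizes $M$. Define $\pi^\circ$ as follows.

- In sorting row $I$, accept exactly when the block is below the upper half of $I$.
- In a routing row whose rectangle contains a point $(b,y_b)$, select the half of $J$ containing $y_b$, at every load. Admissibility makes this unambiguous.
- In row $(y_b,i)$ with $i\ge1$, accept at every load if the binary digit of $j_b$ with weight $2^{i-1}$ is one.
- In all other cases, offload.

This is a threshold policy. It attains $Z=0$ from every live sorting state, and from every live routing state with $y_b\in J$. From any other live routing state, all plans have $Z=1$. From a sorting or routing state that is not live, all plans have $Z=n+1$.

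From a lane state, the possible endpoint offsets form the interval $\{[j]_i,\dots,[j]_i+2^i-1\}$. If one of these endpoints is a mark, $\pi^\circ$ reaches it. Thus $\pi^\circ$ is optimal everywhere.

**Breaking ties.** Fix $\xi\in(0,1)$ and modify the offloading action in two ways.

- In sorting row $I$, with probability $\xi$, replace the next load by the maximum of itself and the first load in the upper half of $I$.
- In each routing or lane row where $\pi^\circ$ accepts, move with probability $\xi$ to load $0$ of the sink.

Both changes preserve (M2), and neither alters a transition used by $\pi^\circ$. Outside the sink, $V^*<H$, and $V^*$ increases strictly from one block to the next because $c$ does. The changes therefore strictly increase $T_1V^*$ at every state where $\pi^\circ$ accepts.

It follows that $V^*$ still solves the Bellman equation, and that offloading is now optimal exactly where $\pi^\circ$ offloads. The modified MDP lies in $\mathcal T$ and converges to the original as $\xi\to0$. ∎

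## Appendix B: Proof of Proposition 2

Let $v(b)$ be the value of $\pi$ at the root with load $(b,0)$. No state repeats between returns to the root, so $\pi$ may be viewed as drawing a random plan in advance. Let $z(b)$ be the mean of $Z$ for this plan, and put $m=1-h_\pi$. By (4), $m\le z\le n+1$.

Reaching a lane takes $t_0=\log_2k+r$ steps. Equation (3) therefore gives
$$v=\alpha c+\gamma_0v+\gamma_1Av+\kappa\,z\,\nabla v, \tag{5}$$
where products of functions are pointwise and
$$\alpha=\sum_{t=0}^{t_0-1}\beta^t+\beta^{t_0}\sum_{i=0}^d\gamma^i,\qquad \gamma_0=\beta^{t_0}\gamma^{d+1},$$
$$\gamma_1=\beta^{t_0+1}q\sum_{i=0}^d\gamma^i,\qquad \kappa=\beta^{t_0+1}q\delta\gamma^d.$$
If $\tau$ is the return time, then $\alpha=\mathbb E\sum_{t<\tau}\beta^t$ and $\gamma_0+\gamma_1=\mathbb E\beta^\tau$. Hence $1-\gamma_0-\gamma_1=\alpha/H$. From (1) and (2),
$$\alpha\le3\Lambda,\qquad \gamma_0\ge1-\frac{3\Lambda}H-\frac15\ge\frac12,\qquad \gamma_1\le\min\Big\{q\alpha,\frac15\Big\},\qquad \kappa\le\delta\gamma_1.$$
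Moreover, $q\delta\gamma_0\le\kappa\le q\delta$ and $k\le\sqrt H$, so
$$\frac{200k\varepsilon\Lambda}{H^2}\le\kappa\le\frac{400k\varepsilon\Lambda}{H^2}\le\frac\Lambda H. \tag{6}$$

**Lemma 1.** *For every stationary policy, $\nabla v\ge0$.*

*Proof.* Write (5) as $v=\alpha c+Rv$. The matrix $R$ gives weight $\gamma_0$ to $b$ and weights $\gamma_1/2\pm\kappa z(b)$ to $b^\pm$. The latter lie in $[0,\gamma_1]$, since $\kappa z\le\gamma_1/4$.

As $\gamma_1\le\gamma_0$, the matrix $R/(\gamma_0+\gamma_1)$ is a birth–death kernel whose upward and downward probabilities are each at most $1/2$. Such a kernel preserves increasing functions. Thus $v=\alpha\sum_{t\ge0}R^tc$ is increasing. ∎

Let $v^\circ$ solve (5) with $z=0$. It is the value of $\pi^\circ$ at the root, and hence the optimal value there.

**Lemma 2.** *At least $k/2$ blocks satisfy $\nabla v^\circ(b)\ge H/(2k)$.*

*Proof.* The formula for $\phi$ gives $\phi(-1)=\phi(0)$ and $\phi(k)=\phi(k-1)$. Hence $A\phi=\cos(\pi/k)\phi$, including at the end blocks. It follows that $v^\circ=(H-\lambda\phi)/2$, where
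$$\lambda=\frac{\alpha}{\alpha/H+\gamma_1(1-\cos(\pi/k))}\ge\frac1{1/H+q\pi^2/(2k^2)}=\frac{H}{1+\pi^2/10}\ge\frac H2.$$
Consequently,
$$\nabla v^\circ(b)=\lambda\,\sin\frac\pi k\,\sin\frac{\pi(b+1/2)}k.$$
The first sine is at least $2/k$. The second exceeds $1/2$ whenever $(b+1/2)/k\in[1/4,3/4]$, which holds for at least $k/2$ blocks. ∎

Put $e=v-v^\circ\ge0$. Subtracting the two instances of (5) gives $e=\gamma_0e+\gamma_1Ae+\kappa z\nabla v$. The matrix $A$ is doubly stochastic, so summing over the blocks yields
$$\frac\alpha H\sum_be=\kappa\sum_bz\nabla v\ \overset{(a)}{\ge}\ \kappa\sum_bm\nabla v\ \overset{(b)}{\ge}\ \kappa\sum_bm\nabla v^\circ-2\kappa\sum_be.$$
Here $(a)$ uses Lemma 1 and $z\ge m$. Step $(b)$ uses $m(b)\nabla e(b)\ge-e(b^-)$ and $\sum_be(b^-)\le2\sum_be(b)$.

If $\bar h_\pi\le1/4$, the sum of $m$ over the blocks of Lemma 2 is at least $k/4$. Thus $\sum_bm\nabla v^\circ\ge H/8$. Since $\alpha/H+2\kappa\le5\Lambda/H$, inequality (6) gives
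$$\sum_be(b)\ge\frac H{5\Lambda}\cdot\frac{200k\varepsilon\Lambda}{H^2}\cdot\frac H8=5k\varepsilon.$$
The loss at $s_0$ is $(\beta/k)\sum_be(b)$, which is at least $2\varepsilon$. ∎

## Appendix C: Proof of Proposition 3

We use a standard change-of-measure bound, as in [12].

**Lemma 3.** *Let $\mathcal S$ be a set of states. For each $s\in\mathcal S$, let $M_s$ agree with a reference MDP $M_0$ except for the transitions out of $s$. Suppose that for each action at $s$, the divergence $\mathrm{KL}(p_0\|p_s)$ between these transition laws is at most $\chi$. Draw $s$ uniformly. A learner that makes at most $N_0$ queries to $M_s$ at states of $\mathcal S$ guesses $s$ with probability at most*
$$\frac1{|\mathcal S|}+\sqrt{\frac{\chi N_0}{2|\mathcal S|}}.$$

*Proof.* Let $N_s$ count the queries at $s$. By the chain rule, the transcript laws satisfy $\mathrm{KL}(\mathbb P_0\|\mathbb P_s)\le\chi\,\mathbb E_0N_s$. Pinsker's inequality gives
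$$\mathbb P_s(\text{guess}=s)\le\mathbb P_0(\text{guess}=s)+\sqrt{\chi\,\mathbb E_0N_s/2}.$$
Average over $s$ and apply Jensen's inequality. ∎

Fix a block $b$ and admissible marks for any set of other blocks. At routing level $i$, block $b$ shares its interval with $k_i-1\le2^i/w$ other blocks. Each of these excludes at most $K/2^i$ choices of $y_b$. Over all levels, at most $rK/w\le K/2$ lanes are excluded.

Admissible marks can therefore be chosen one at a time. Moreover, under the uniform distribution and given all the other marks, the mark of $b$ is uniform on a set $\mathcal S$ of at least $Kn/2\ge24$ states.

Condition on the other marks, and let $M_0$ be the MDP with the mark of $b$ erased. Adding that mark changes one upward jump probability by $\delta$, within $[1/4,3/4]$. The jump occurs with probability $q$. The Bernoulli bound $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$ lets us take $\chi=6q\delta^2$. At an end block some outcomes coincide, which can only reduce the divergence.

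Convert the learner's output $\pi$ into a guess by drawing its plan from the root with load $(b,0)$ and reporting the endpoint. This needs no queries, because the motion without jumps is known. Given $\pi$ and the marks, the guess is correct with probability $h_\pi(b)$.

Let $E_b$ be the event that the learner makes more than $24N_*/k$ queries at terminal states of block $b$. Consider the learner that halts, without a guess, just before this would happen. Lemma 3 applied to it gives
$$\mathbb E\,h_\pi(b)\le\mathbb P(E_b)+\frac1{24}+\sqrt{\frac{144\,q\delta^2N_*}{kKn}}=\mathbb P(E_b)+\frac1{12}.$$
On every run, at most $k/24$ of the events $E_b$ occur. Averaging over $b$ gives $\mathbb E\,\bar h_\pi\le1/8$. ∎

## Appendix D: Proof of Proposition 4

In this appendix only, set
$$q=\frac1{4\Lambda_0},\quad \delta=\frac{24\varepsilon}H,\quad n=2^d=\Big\langle\min\Big\{L-2,\frac q\delta\Big\}\Big\rangle,\quad \gamma=\beta(1-q),\quad G=\frac\beta{1-\beta^2}.$$
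Then $n\ge8$, $d\le\Lambda_0$, $\gamma^d\ge1/2$ and $H/3\le G\le\beta H$.

Load $0$ costs $0$, and loads above $n$ cost $1$. These loads never change. Load $1+j$, for an offset $0\le j<n$, costs $1/2$. A jump with bias $t$ now goes to load $n+1$ with probability $1/2+t$, and to load $0$ otherwise. One offset $j_*$ is hidden. The offsets evolve as follows.

- In row $X-i$ with $1\le i\le d$, the offset becomes $[j]_i+2^{i-1}\mathbf 1\{a=0\}$ with probability $1-q$. Otherwise there is a jump with bias $\mathbf 1\{a=1\}\,\gamma^iG\delta2^{i-1}/(\beta qH)$, which is at most $1/2$.
- In row $X$, the offset stays fixed with probability $\beta$. Otherwise there is a jump with bias $\delta(j-\mathbf 1\{j=j_*\})\in[-1/4,1/4]$.
- In all earlier rows, the offset stays fixed.

The initial state has row $X-d$ and offset $0$. In each row, both the offset update and the bias are weakly increasing in $j$. Hence (M1) and (M2) hold.

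Solving the one-state equation in row $X$ gives the value $H/2+G\delta(j-\mathbf 1\{j=j_*\})$. The induction used for (3) then shows that a plan from row $X-i$ costs
$$H/2+\gamma^iG\delta\big([j]_i+2^i-1-\mathbf 1\{\text{its endpoint is }j_*\}\big).$$
It is therefore optimal to follow the binary digits of $j_*$, using one action per row. A policy whose plan ends at $j_*$ with probability $h$ has loss $\gamma^dG\delta(1-h)\ge4\varepsilon(1-h)$.

Draw $j_*$ uniformly and apply Lemma 3 with $\chi=6\delta^2/H$. A budget of $nH/(192\delta^2)$ queries gives $\mathbb Eh\le1/4$. The loss is then at least $2\varepsilon$ with probability at least $1/2$.

Finally, in each row where the digit of $j_*$ prescribes accepting, let offloading send the load to $L-1$ with probability $\xi$. This preserves (M2) and $V^*$. In those rows, offloading is now optimal exactly at the loads above $n$. In all other rows it is optimal everywhere. The modified MDP thus lies in $\mathcal T_0$. Letting $\xi\to0$ as in Theorem 1 gives $N(\mathcal T_0)>nH/(192\delta^2)$, which is the stated bound. ∎

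## Appendix E: Proof of Proposition 5

The function $g$ is increasing and takes values in $[0,H]$. It rises by more than $\eta$ across each interval that is bisected. Intervals at the same depth have disjoint interiors, so at most $H/\eta$ of them are bisected in each row. There are at most $\lceil\log_2L\rceil$ depths, which gives the number of probes. The outputs are increasing by construction, and they enclose $g$ because $g$ is increasing.

Fix a row and abbreviate $\sigma_V((x,\ell),a)$ to $\sigma(\ell)$. For $\ell\le\ell'$, property (M2) couples the next values so that $0\le Y'-Y\le H$. By (M1), $\beta\,\mathbb E(Y'-Y)\le g(\ell')-g(\ell)$. Since $\beta\ge1/2$,
$$|\sigma(\ell')-\sigma(\ell)|\le\sqrt{\mathbb E(Y'-Y)^2}\le\sqrt{2H\big(g(\ell')-g(\ell)\big)}. \tag{7}$$

The width bound is immediate at a probed load. Any other load $\ell$ lies between consecutive probed loads $z<z'$ with $g^-(z')-g^+(z)\le\eta$. Put $W=g^+(z')-g^-(z)$. This quantity bounds both $\overline g(\ell)-\underline g(\ell)$ and $g(z')-g(z)$. By (7),
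$$W\le\eta+2\omega+\vartheta\big(\sigma(z)+\sigma(z')\big)\le\eta+2\omega+2\vartheta\sigma(\ell)+2\vartheta\sqrt{2HW}.$$
The last term is at most $W/2+4H\vartheta^2$. Rearranging proves the result. ∎

## Appendix F: Proof of Theorem 2

We first record a version of the total-variance bound of [4].

**Lemma 4.** *Let $P$ be the transition matrix of an optimal deterministic policy $\pi^*$, and let $\sigma_*(s)=\sigma_{V^*}(s,\pi^*(s))$. Then $\sum_{t\ge0}\beta^tP^t\sigma_*\le2H^{3/2}$.*

*Proof.* Since $PV^*\ge\max\{V^*-1,0\}$, we have $(PV^*)^2\ge(V^*)^2-2H$. Also $(1-\beta)P[(V^*)^2]\le H$. Hence
$$\sigma_*^2\le\beta P[(V^*)^2]-(V^*)^2+3H.$$
The discounted sum telescopes, giving $\sum_t\beta^tP^t\sigma_*^2\le3H^2$. By the Cauchy–Schwarz inequality, $\sum_t\beta^tP^t\sigma_*\le\sqrt{3H^3}$. ∎

**Concentration.** We use the bounds of Maurer and Pontil [13, Theorems 4 and 10]. Consider $N\ge2$ independent, identically distributed variables in $[0,H]$, with mean $\mu$ and standard deviation $\sigma$. With probability at least $1-5e^{-\iota}$,
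$$|\hat\mu-\mu|\le\hat\sigma\sqrt{\frac{2\iota}N}+\frac{7H\iota}{3(N-1)}\qquad\text{and}\qquad\hat\sigma\le\sigma+H\sqrt{\frac{2\iota}{N-1}}.$$
On this event, a long probe contains $T_aV_0(s)$ and has width at most $\theta\sigma_{V_0}(s,a)+2H\theta^2$.

If $0\le V_0-V\le u$, Hoeffding's inequality shows that the sample mean in a short probe has error at most $\eta$, except with probability $2e^{-\iota}$.

We show below that these range conditions hold as long as no earlier probe has failed. There are at most $B$ probes, each with fresh samples. By a union bound over the first failure, all probes succeed with probability at least $1-\zeta$. We work on this event.

**Invariant.** We claim that at the start of each epoch, and throughout its updates, $V$ is increasing and
$$T_{\pi(s)}V(s)\le V(s)\ \text{ for all }s,\qquad V^*\le V\le\min\{H,V^*+u\}. \tag{8}$$
Iterating the first inequality gives $V^\pi\le V$. The claim holds initially.

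Within an epoch, $\varepsilon\le\min\{1,u\}$, so $\theta u\le\eta$ and $128H\theta^2\le\eta$. Any two of $V_0,V,V^*$ differ by a function whose range has length at most $u$. Their standard deviations therefore differ by at most $u/2$.

Proposition 5 with $(\vartheta,\omega)=(\theta,\eta)$ gives $\overline g_a-\underline g_a\le4\theta\sigma_{V_0}+7\eta$. Each short probe then contains $T_aV(s)$ and has width at most
$$4\theta\sigma_{V_0}+9\eta\le4\theta\sigma_V+11\eta.$$
Apply Proposition 5 again, with $(\vartheta,\omega)=(4\theta,11\eta)$. It shows that $Q(\cdot,a)$ is increasing and that
$$0\le Q(\cdot,a)-T_aV\le16\theta\sigma_V(\cdot,a)+47\eta\le16\theta\sigma_{V^*}(\cdot,a)+55\eta. \tag{9}$$

Let $(V',\pi')$ be the updated pair. The function $V'$ is a minimum of increasing functions, and $V'\le V$. At an updated state,
$$T_{\pi'(s)}V'(s)\le T_{\pi'(s)}V(s)\le Q(s,\pi'(s))=V'(s).$$
At any other state, $T_{\pi'(s)}V'(s)\le T_{\pi(s)}V(s)\le V(s)=V'(s)$. Thus $V'\ge V^{\pi'}\ge V^*$, and (8) is preserved.

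**Halving the error.** Taking $a=\pi^*(s)$ in (9) gives
$$V'-V^*\le\beta P(V-V^*)+16\theta\sigma_*+55\eta.$$
After $\lceil2H\rceil$ updates, Lemma 4 yields
$$V-V^*\le e^{-2}u+32\theta H^{3/2}+55H\eta\le\frac u4+\frac{87u}{400}<\frac u2.$$
Hence (8) remains true when $u$ is halved. At termination, $V^\pi\le V\le V^*+\varepsilon$.

**Number of queries.** An epoch makes at most
$$2\big(N_1+\lceil2H\rceil N_2\big)\,X\min\Big\{L,\ 2+\frac{400H^2}u\lceil\log_2L\rceil\Big\}$$
queries, and $N_1+\lceil2H\rceil N_2=O(H^3\iota/\varepsilon^2)$. There are $\lceil\log_2(H/\varepsilon)\rceil$ epochs, and the sum of $1/u$ over them is at most $2/\varepsilon$. Summing over the epochs gives the stated bound. ∎

## References

[1] A. Jitani, A. Mahajan, Z. Zhu, H. Abou-zeid, E. Thepie Fapi, and H. Purmehdi, "Structure-aware reinforcement learning for node-overload protection in mobile edge computing," arXiv:2107.01025, 2021.

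[2] A. Roy, V. Borkar, A. Karandikar, and P. Chaporkar, "Online reinforcement learning of optimal threshold policies for Markov decision processes," arXiv:1912.10325, 2019.

[3] D. R. Jiang and W. B. Powell, "An approximate dynamic programming algorithm for monotone value functions," arXiv:1401.1590, 2014.

[4] M. G. Azar, R. Munos, and H. J. Kappen, "Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model," *Machine Learning*, vol. 91, no. 3, pp. 325–349, 2013.

[5] A. Sidford, M. Wang, X. Wu, L. F. Yang, and Y. Ye, "Near-optimal time and sample complexities for solving Markov decision processes with a generative model," in *Proc. NeurIPS*, 2018.

[6] M. Zurek and Y. Chen, "Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL," arXiv:2611.19566, 2026.

[7] N. Halman, D. Klabjan, C.-L. Li, J. Orlin, and D. Simchi-Levi, "Fully polynomial time approximation schemes for stochastic dynamic programs," *SIAM J. Discrete Math.*, vol. 28, no. 4, pp. 1725–1796, 2014.

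[8] N. Halman, "Provably near-optimal approximation schemes for implicit stochastic and sample-based dynamic programs," *INFORMS J. Computing*, 2020, doi:10.1287/ijoc.2019.0926.

[9] Z. Jia, G. Li, A. Rakhlin, A. Sekhari, and N. Srebro, "When is agnostic reinforcement learning statistically tractable?" in *Proc. NeurIPS*, 2023.

[10] G. Li, Y. Liang, H. Shan, X. Wang, Z. Chen, and J. Xin, "When is online policy learning sample-efficient? A minimax characterization and sharp thresholds for spanning capacity," arXiv:2612.24588, 2026.

[11] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

[12] O. D. Domingues, P. Ménard, E. Kaufmann, and M. Valko, "Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited," arXiv:2010.03531, 2020.

[13] A. Maurer and M. Pontil, "Empirical Bernstein bounds and sample variance penalization," in *Proc. COLT*, 2009, arXiv:0907.3740.
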